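# The number of worst-case disturbances in $\mathcal H_\infty$-optimal control with a nested information constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In centralized $\mathcal H_\infty$ control, every level below the optimum is ruled out by one disturbance that defeats all controllers. The corresponding number of disturbances is determined here for $N\ge2$ nested players, with rational time-invariant controllers and the standard regularity assumptions. It is the size of the largest square submatrix of the controller in which no entry is forced to vanish. This many disturbances suffice for every plant. With one fewer, the certified level can be an arbitrarily small fraction of the optimum. If the Kalman gain or the LQR gain is block-lower-triangular, one disturbance loses at most a factor $\sqrt N$. Over plants of unrestricted dimensions, no fixed number of disturbances improves this factor.

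## 1 Introduction

An $\mathcal H_\infty$ design is a game in which the controller moves first and the disturbance replies. In the centralized game the order of play is irrelevant: the disturbance may be announced in advance at no loss. This paper asks whether the same holds when information is nested.

Consider a continuous-time plant with disturbance $w$, regulated output $z$, measurements $y=(y_1,\dots,y_N)$ and inputs $u=(u_1,\dots,u_N)$. Player $i$ has $k_i\ge1$ sensors and $m_i\ge1$ actuators, and sees $y_1,\dots,y_i$. A controller $u=\mathcal Ky$ is *admissible* if it is real-rational, proper, block-lower-triangular and stabilizing. Let $\mathcal T_{c\ell}$ be the resulting map $w\to z$. With infima over admissible controllers, define
$$
\gamma_{\rm opt}:=\inf_{\mathcal K}\|\mathcal T_{c\ell}\|_\infty,\qquad
\gamma_r:=\sup_{w=[w^1\ \cdots\ w^r]}\ \inf_{\mathcal K}\frac{\|\mathcal T_{c\ell}w\|_2}{\|w\|_2}.\tag{1}
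$$
The columns of $w\neq0$ are real finite-energy signals on $t\ge0$, and $\|w\|_2^2$ is their total energy. Thus $r$ disturbances are announced, and one controller is then tuned to them. Equivalently, $\gamma_r^2$ is the supremum of the optimal LQG cost over unit-power disturbances filtered from $r$ white noise sources. Clearly $\gamma_1\le\gamma_2\le\dots\le\gamma_{\rm opt}$.

**Worst-case disturbance problem.** Given the dimensions $k_i$ and $m_i$:

- **(Q1)** What is the least $r$ such that $\gamma_r=\gamma_{\rm opt}$ for every plant?
- **(Q2)** How much is lost when $r$ is smaller?

The problem is suggested by Lessard's minimum-entropy two-player controller [1]. Its first observer contains the same worst-case noise term as the centralized controller of Doyle, Glover, Khargonekar and Francis [2]. Its optimality condition, however, describes a different opponent. It says that the controller is LQG-optimal against noise with the full-rank spectrum $(I-\gamma^{-2}\mathcal T_{c\ell}^*\mathcal T_{c\ell})^{-1}$. The problem asks how much of this rank is needed to certify $\gamma_{\rm opt}$.

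For a given plant, $\gamma_{\rm opt}$ can be computed from Scherer's linear matrix inequalities [3], and the two-player $\mathcal H_2$ problem was solved by Lessard and Lall [4]. Gaussian opponents were used for minimax teams by Gattami, Bernhardsson and Rantzer [5]. I know of no earlier answer to (Q1) or (Q2).

The results are stated in Section 2 and compared with known distance formulas in Section 3. Section 4 contains three lemmas, and the proofs are completed in Section 5.

**Common sets and operators.** $\mathcal L_p$ and $\mathcal H_p$ are the usual spaces of matrix-valued functions, and $\mathcal{RH}_\infty$ is the set of stable proper real-rational ones. The inner product is $\langle v,w\rangle=\int\operatorname{tr}(v^*w)$. The $\mathcal L_1$ norm is the integral of the trace norm. The standard basis vectors are $e_i$.

**Structured matrices.** *Triangular* means block-lower-triangular with respect to the players. $E^i$ is the diagonal projection onto the $i$th block.

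## 2 Main result

Let the plant be
$$
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{12}u,\qquad y=C_2x+D_{21}w,
$$
where $A$, $B_2$, $C_2$ are triangular with diagonal blocks $A_{ii}$, $B_{ii}$, $C_{ii}$. All plants satisfy the following assumptions. They are those of [1], with (A2) stated so that an admissible controller exists.

- **(A1)** $(A,B_1)$ is stabilizable and $(C_1,A)$ is detectable.
- **(A2)** Each $(C_{ii},A_{ii},B_{ii})$ is stabilizable and detectable.
- **(A3)** $D_{12}^{\mathsf T}[C_1\ \ D_{12}]=[0\ \ I]$.
- **(A4)** $D_{21}[B_1^{\mathsf T}\ \ D_{21}^{\mathsf T}]=[0\ \ I]$.

Form the Youla parameterization from any triangular stabilizing state-feedback and observer gains. The map from parameter to controller and its inverse then have triangular coefficients, so both preserve triangularity [4, Theorem 4], [6]. The admissible closed-loop maps are therefore
$$
\mathcal T_{c\ell}=\mathcal T_1+\mathcal T_2\mathcal Q\mathcal T_3,\qquad \mathcal Q\in\mathcal{RH}_\infty\text{ triangular},\tag{2}
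$$
with $\mathcal T_i\in\mathcal{RH}_\infty$. On the imaginary axis and at infinity, $\mathcal T_2$ has full column rank and $\mathcal T_3$ has full row rank.

The centralized case is classical.

**Theorem 1** (Sarason [7]; see also [8, Chapter 8]). *If $N=1$, then $\gamma_1=\gamma_{\rm opt}$.*

For nested players, define
$$
r_\star:=\max_{1\le p\le N}\ \min\{k_1+\dots+k_p,\ \ m_p+\dots+m_N\}.\tag{3}
$$

**Theorem 2.** *Fix $N\ge2$ and the dimensions $k_i,m_i\ge1$.*

1. *If $r\ge r_\star$, then $\gamma_r=\gamma_{\rm opt}$ for every plant with these dimensions that satisfies* (A1)–(A4).
2. *If $1\le r<r_\star$, then for every $\eta>0$ there is a stable plant with these dimensions that satisfies* (A1)–(A4) *and has $\gamma_r<\eta\,\gamma_{\rm opt}$.*

**The threshold.** The number $r_\star$ is the size of the largest square submatrix of $\mathcal K$ with no prescribed zero. It does not depend on the dimensions of $x$, $w$ or $z$. If each player has one sensor and one actuator, then $r_\star=\lceil N/2\rceil$. One disturbance therefore suffices for two such players, and may certify almost nothing for three.

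**Centralized tests.** Let $N=2$. The solvability test in [1] consists of the centralized conditions and a pair of coupled Riccati equations. Theorem 2 determines when the coupling can be traded for the following family of centralized problems. For a scalar all-pass $\theta\in\mathcal{RH}_\infty$, let
$$
\gamma(\theta):=\inf_{\mathcal Q\in\mathcal{RH}_\infty}\left\|\mathcal T_1+\mathcal T_2\begin{bmatrix}\theta I&0\\0&I\end{bmatrix}\mathcal Q\begin{bmatrix}\theta^{-1}I&0\\0&I\end{bmatrix}\mathcal T_3\right\|_\infty,\tag{4}
$$
where $\mathcal Q$ is unstructured. The forbidden link is opened with lag $\theta$, and the permitted link is advanced by the same amount.

**Corollary 3.** *Let $N=2$ and assume* (A1)–(A4). *If $k_1=m_2=1$, then $\gamma_{\rm opt}=\sup_\theta\gamma(\theta)$. For any other dimensions, there are plants for which $\sup_\theta\gamma(\theta)/\gamma_{\rm opt}$ is arbitrarily small.*

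**Triangular $\mathcal H_2$ gains.** Let $K_0$ and $L_0$ be the centralized LQR and Kalman gains, which are the limits as $\gamma\to\infty$ of the gains $K$ and $L$ in [1]. For example, $L_0$ is triangular when $A$ and $C_2$ are block-diagonal and the subsystems are driven by independent noises.

**Theorem 4.** *Assume* (A1)–(A4). *If $K_0$ or $L_0$ is triangular, then $\gamma_{\rm opt}\le\sqrt N\,\gamma_1$. For each fixed $N$ and $r$, the supremum of $\gamma_{\rm opt}/\gamma_r$ over such plants, with all dimensions free, equals $\sqrt N$.*

**Scope.** The supremum in (1) is not claimed to be attained. The controller that replies to the announced disturbances is time-invariant, and time-varying replies are not treated.

## 3 Comparison with known distance formulas

In operator theory, $\gamma_1$ is the Arveson distance from $\mathcal T_1$ to the space $\{\mathcal T_2\mathcal Q\mathcal T_3\}$. A bound $\gamma_{\rm opt}\le C\gamma_r$ is an $r$-hyperreflexivity estimate [9], here for time-invariant $\mathcal T_1$. Arveson proved equality for a single nest [10]. Davidson and Power showed that no constant works for general commuting patterns [11]. Subspaces at a small angle also give large constants [12], and the example for Theorem 2 similarly lies near a degenerate limit.

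Corollary 3 has the form of Abrahamse's interpolation theorem [13], in which a constrained problem is solvable when a whole family of classical tests is passed. For the constraint $f'(0)=0$, Davidson, Paulsen, Raghupathi and Singh found such a family for scalar data and showed that it fails for matrix data [14]. This is the closest precedent I know. It concerns a different constraint. For nested control, Theorem 2 gives the exact rank required in every dimension, and shows that the loss below that rank is unbounded.

Two classical devices are used below. One is Sarason's splitting of an analytic matrix into rank-one terms [7]. The other is the Herglotz measure of a contractive analytic function, familiar from Clark's work [15]. The key step is to apply the latter to a partial isometry chosen so that the non-analytic part of the density is invisible to every permitted link.

## 4 Witnesses

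From now on, set $\lambda=(1-s)/(1+s)$ and multiply signals by $(1+s)/\sqrt2$. This carries the problem isometrically to the unit circle with normalized measure. A function is *real* if its Fourier coefficients are real. *Rational* means real-rational with no poles on the circle, and then $F^*$ is identified with $F(1/\lambda)^{\mathsf T}$. Blaschke products are finite and real.

The infima in (1) do not change if $\mathcal Q$ ranges over triangular polynomials in $\lambda$ with complex coefficients. Indeed, polynomials are dense, and taking real parts of the coefficients does not increase either norm.

A *witness of width $c$* is a pair of nonzero functions $w,v\in\mathcal L_2$, each with $c$ columns, such that the block rows of $y=\mathcal T_3w$ and $a=\mathcal T_2^*v$ satisfy
$$
y_ja_i^*\in\lambda\mathcal H_1\qquad\text{for all }j\le i.\tag{5}
$$
Equivalently, $\langle v,\mathcal T_2\mathcal Q\mathcal T_3w\rangle=0$ for every triangular polynomial $\mathcal Q$. The *gain* of the witness is $|\langle v,\mathcal T_1w\rangle|/(\|v\|_2\|w\|_2)$. Let $\beta_c$ be the supremum of the gains of rational witnesses of width $c$. Padding with zero columns shows that $\beta_c$ is nondecreasing.

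**Symmetry.** Replace $(\mathcal T_1,\mathcal T_2,\mathcal T_3)$ by $(\mathcal T_1^{\mathsf T},\mathcal T_3^{\mathsf T},\mathcal T_2^{\mathsf T})$ and reverse the order of the players. This exchanges sensors with actuators and preserves $\gamma_{\rm opt}$. The map $(w,v)\mapsto(\bar v,\bar w)$ takes witnesses to witnesses, preserving width, gain and rationality.

The next two lemmas apply to any rational $\mathcal T_i$ with the rank properties stated after (2).

**Lemma 5.** *One has $\beta_r\le\gamma_r$, and $\gamma_r$ is at most the supremum of the gains of all witnesses of width $r$. Moreover, $\sup_c\beta_c=\gamma_{\rm opt}$.*

*Proof.* Multiply both members of a rational witness by a Blaschke product, so that $w\in\mathcal H_2$. Since $\langle v,\mathcal T_{c\ell}w\rangle=\langle v,\mathcal T_1w\rangle$ for every $\mathcal Q$, it follows that $\beta_r\le\gamma_r$.

Next, given real $w$, let $v$ be the component of $\mathcal T_1w$ orthogonal to all $\mathcal T_2\mathcal Q\mathcal T_3w$. Then $\|v\|_2=\inf_{\mathcal Q}\|\mathcal T_{c\ell}w\|_2$. If $v\ne0$, then $(w,v)$ is a witness of gain $\|v\|_2/\|w\|_2$.

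It remains to show $\sup_c\beta_c\ge\gamma_{\rm opt}$. By the Hahn–Banach theorem, there is a matrix measure $\nu$ of trace-norm variation at most one that annihilates all $\mathcal T_2\mathcal Q\mathcal T_3$ and satisfies $\int\operatorname{tr}(\mathcal T_1\,d\nu)=\gamma_{\rm opt}$. Averaging with its conjugate reflection makes $\nu$ real. With $\sigma_\ell$ the Fejér mean and $\dagger$ the pointwise pseudoinverse, put
$$
W_\ell:=\sigma_\ell\nu+\mathcal T_3^\dagger\bigl[\sigma_\ell(\mathcal T_3\nu\mathcal T_2)-\mathcal T_3(\sigma_\ell\nu)\mathcal T_2\bigr]\mathcal T_2^\dagger .
$$
This function is rational, and $\mathcal T_3W_\ell\mathcal T_2=\sigma_\ell(\mathcal T_3\nu\mathcal T_2)$ has its $(j,i)$ block in $\lambda\mathcal H_1$ for $j\le i$. The bracket tends to zero in $\mathcal L_1$ because $\mathcal T_2$ and $\mathcal T_3$ are uniformly continuous. Hence $\|W_\ell\|_1\le1+o(1)$ and $\int\operatorname{tr}(\mathcal T_1W_\ell)\to\gamma_{\rm opt}$.

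Finally, let $w$ be a real Laurent polynomial uniformly close to $(W_\ell W_\ell^*+\epsilon I)^{1/4}$, and let $v^*=w^{-1}W_\ell$. Then $(w,v)$ is a rational witness with $wv^*=W_\ell$. For small $\epsilon$ and close approximation, $\|w\|_2\|v\|_2$ is arbitrarily close to $\|W_\ell\|_1$. ∎

**Lemma 6.** *If a rational witness has only one nonzero block $y_j$, or none, then its gain is at most $\beta_1$.*

*Proof.* By inner–outer factorization, the closed shift-invariant subspace generated by the rows of $y_j$ is $\mathcal H_2\Psi$, where $\Psi$ is rational, possibly empty, and $\Psi\Psi^*=I$. By (5), the rows of $a_i$ are orthogonal to this subspace for $i\ge j$. Thus $y_j\Psi^*\in\mathcal H_2$ and $\Psi a_i^*\in\lambda\mathcal H_2$.

Add rows to $\Psi$ to obtain a rational unitary $U$. Then $y_jU^*=[y_j\Psi^*\ \ 0]$, so each pair of corresponding columns of $(wU^*,vU^*)$ satisfies (5). Sum over the columns and apply the Cauchy–Schwarz inequality. ∎

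Lemmas 5 and 6 contain Theorem 1. The last lemma turns polynomial examples into plants.

Let $G_1,G_2,G_3$ be real Laurent polynomial matrices in the roles of $\mathcal T_1,\mathcal T_2,\mathcal T_3$, with no rank assumptions. Call $(w,v)$ a *$\delta$-witness* if $\|w\|_2,\|v\|_2\le1$ and (5) holds for some $y,a$ with
$$
\|y-G_3w\|_2\le\delta,\qquad\|a-G_2^*v\|_2\le\delta .
$$
The symmetry above also preserves $\delta$-witnesses.

**Lemma 7.** *Suppose the data $G_i$ have a witness of gain $g_+$. Suppose also that $|\langle v,G_1w\rangle|\le g_-+O(\delta)$ as $\delta\to0$, uniformly over $\delta$-witnesses of width $r$. Then for every $\eta>0$ there is a stable plant with the same $k_i,m_i$ that satisfies* (A1)–(A4) *and has*
$$
\gamma_{\rm opt}\ge g_+-\eta,\qquad\gamma_r\le g_-+\eta .
$$
*If $G_3$ is block-diagonal, the plant can be chosen with $L_0$ triangular.*

*Proof.* Multiplying $G_1,G_2,G_3$ by $\lambda^{2d},\lambda^d,\lambda^d$ preserves the hypotheses, through the substitution $(w,v)\mapsto(\lambda^{-d}w,\lambda^dv)$. So assume that the $G_i$ are polynomials. Let $f=1/(1+\tau s)$ with $\tau>0$, and take the plant with disturbance $(w,w')$ given by
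$$
z=\begin{bmatrix}f^2G_1w+\delta^{-1}fG_2u\\u\end{bmatrix},\qquad y=\delta^{-1}fG_3w+w'.
$$
Use separate stable realizations for $f^2G_1$, for $fG_2$, and for each block row of $fG_3$. Assign the states of the $i$th block row to subsystem $i$ and all other states to subsystem $N$. Then $A,B_2,C_2$ are triangular and (A1)–(A4) hold. Since $u$ does not affect $y$, one may take $\mathcal Q=\mathcal K$.

The closed-loop map contains the block $f^2G_1+G_2(\delta^{-2}f^2\mathcal K)G_3$. Pairing it with the given witness yields
$$
\gamma_{\rm opt}\ge\frac{|\langle v,f^2G_1w\rangle|}{\|v\|_2\|w\|_2}.
$$
For small $\tau$ this is at least $g_+-\eta$, independently of $\delta$.

If $((w,w'),(v,v'))$ is a witness for the plant whose members have unit norm, then (5) holds for $G_3fw+\delta w'$ and $G_2^*\bar fv+\delta v'$. So $(fw,\bar fv)$ is a $\delta$-witness, and the gain of the plant's witness is $|\langle\bar fv,G_1fw\rangle|$. Lemma 5 gives $\gamma_r\le g_-+\eta$ for small $\delta$.

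If $G_3$ is block-diagonal, the sensor filters are uncoupled, have independent inputs, and are the only states seen by $y$. Their part of the filter Riccati equation is then block-diagonal, and so are their rows of $L_0$. All other rows of $L_0$ belong to subsystem $N$. ∎

## 5 Proofs

### Proof of sufficiency in Theorem 2

Let $r\ge r_\star$. Take a rational witness $(w,v)$ of width $c>r$ with $\|w\|_2=\|v\|_2=1$. By Lemma 5, it suffices to show that its gain is at most $\beta_r$.

*Step 1: covering the pattern.* Let $p\in\{0,\dots,N\}$ be the largest index with $k_1+\dots+k_p\le r$. By (3), $m_{p+1}+\dots+m_N\le r$. Every pair $j\le i$ has $j\le p$ or $i>p$.

By these row counts, there are rational $c\times(c-r)$ matrices $V_y$ and $V_a$ with orthonormal columns such that
$$
y_jV_y=0\quad(j\le p),\qquad a_iV_a=0\quad(i>p).\tag{6}
$$
To construct them, apply Gram–Schmidt to real-rational kernel vectors and normalize by scalar spectral factors. In the same way, complete $V_a$ to a rational unitary $[V_a\ \ V_\perp]$. The matrix $V_\perp$ has $r$ columns.

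*Step 2: a density of rank $r$.* Choose a Blaschke product $b$ such that $by$, $ba^*$ and $bV_aV_y^*$ are analytic in the disc. For $\ell\ge1$, put
$$
Z:=\lambda^\ell b^3V_aV_y^*,\qquad F:=(I+Z)(I-Z)^{-1}.
$$
In the disc, $\|Z(\lambda)\|\le|\lambda|^\ell$. So $F$ has positive real part there, and $F=I+O(\lambda^\ell)$. Its Herglotz measure $\mu_\ell$ is positive, has mass $I$, and has vanishing Fourier coefficients of orders $\pm1,\dots,\pm(\ell-1)$. Therefore
$$
\int\operatorname{tr}(H\,d\mu_\ell)\to\int\operatorname{tr}H\qquad(\ell\to\infty)\tag{7}
$$
for every continuous matrix function $H$.

The entries of $F$ are ratios of polynomials. Hence $\mu_\ell$ consists of finitely many atoms on the circle and a bounded density $S=(F+F^*)/2$. Almost everywhere,
$$
S=(I-Z)^{-1}(I-ZZ^*)(I-Z^*)^{-1}=I+Z(I-Z)^{-1}+Z^*(I-Z^*)^{-1}.\tag{8}
$$
Since $I-ZZ^*=V_\perp V_\perp^*$, the first expression gives $S=JJ^*$ with $J:=(I-Z)^{-1}V_\perp$. This matrix has $r$ columns, and it has no poles on the circle because $S$ is bounded.

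*Step 3: the pair $(wJ,vJ)$ satisfies (5).* Let $j\le i$. By (6), either $y_jZ^*=0$ or $Z^*a_i^*=0$. In both cases the last term of (8) is annihilated, which leaves
$$
y_jSa_i^*=y_ja_i^*+\lambda^\ell(by_j)(bV_aV_y^*)(I-Z)^{-1}(ba_i^*).
$$
The right side is analytic in the open disc and vanishes at zero. It has no poles on the circle, because the left side is bounded. It therefore lies in $\lambda\mathcal H_1$. Consequently
$$
\Bigl|\int\operatorname{tr}(v^*\mathcal T_1wS)\Bigr|\le\beta_r\|wJ\|_2\|vJ\|_2\le\frac{\beta_r}2\int\operatorname{tr}\bigl((w^*w+v^*v)S\bigr).\tag{9}
$$

*Step 4: the atoms.* An atom at $\lambda_0$ has mass $R=\lim_{t\uparrow1}\frac{1-t}2F(t\lambda_0)\ge0$. The identity $(I-Z)F=I+Z$ gives $Z(\lambda_0)R=R$. A fixed vector of a contraction is also fixed by its adjoint. So the range of $R$ lies in the ranges of both $V_a(\lambda_0)$ and $V_y(\lambda_0)$.

For any rational columns $\phi,\chi$, the pair $(wV_y\phi,\,vV_a\chi)$ satisfies (5), since all the products in (5) vanish by (6). Hence
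$$
|\langle vV_a\chi,\mathcal T_1wV_y\phi\rangle|\le\beta_1\|wV_y\phi\|_2\|vV_a\chi\|_2 .
$$
By density this holds for all real $\phi,\chi\in\mathcal L_2$. Take them constant on a short arc ending at $\lambda_0$, equal to the conjugate constants on the reflected arc, and zero elsewhere. Shrinking the arc and adjusting the phase of one constant gives, at $\lambda_0$,
$$
|\xi^*v^*\mathcal T_1w\xi|\le\beta_1|w\xi|\,|v\xi|\qquad\text{for all }\xi\in\operatorname{range}R .
$$
Write $R$ as a sum of terms $\xi\xi^*$ and use $\beta_1\le\beta_r$. Then, at $\lambda_0$,
$$
|\operatorname{tr}(v^*\mathcal T_1wR)|\le\frac{\beta_r}2\operatorname{tr}\bigl((w^*w+v^*v)R\bigr).\tag{10}
$$

*Step 5: the limit.* Adding (9) and the inequalities (10) gives
$$
\Bigl|\int\operatorname{tr}(v^*\mathcal T_1w\,d\mu_\ell)\Bigr|\le\frac{\beta_r}2\int\operatorname{tr}\bigl((w^*w+v^*v)\,d\mu_\ell\bigr).
$$
By (7), $|\langle v,\mathcal T_1w\rangle|\le\beta_r$. Thus $\beta_r=\gamma_r=\gamma_{\rm opt}$. ∎

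### Proof of necessity in Theorem 2

Write $\rho=r_\star$, so that $\rho>r\ge1$. By symmetry, assume that the maximum in (3) is attained at some $p<N$. The example forces a certain $\rho\times\rho$ matrix to be nearly a multiple of the identity. Witnesses of width $r$ make that matrix singular, and hence nearly zero.

*Step 1: a polynomial curve.* There is a real polynomial $\rho\times\rho$ matrix $U$ with $\det U=1$ such that the coefficients of
$$
\Gamma(\lambda):=U(\lambda)e_\rho e_1^{\mathsf T}U(\lambda)^{-1}=\sum_{l=0}^{\kappa-1}\Gamma_l\lambda^l
$$
span the traceless matrices. For $\rho=2$, the matrix $U=\left[\begin{smallmatrix}1&\lambda\\0&1\end{smallmatrix}\right]$ will do.

In general, the conjugates of $e_\rho e_1^{\mathsf T}$ under $SL_\rho(\mathbb R)$ span a nonzero ideal of the simple Lie algebra $\mathfrak{sl}_\rho(\mathbb R)$, and so span all of it. Choose $g_1,\dots,g_M$ whose conjugates span. Write each $g_h$ as a product of elementary matrices $I+te_ie_j^{\mathsf T}$ with $i\ne j$. In that product, multiply each $t$ by the Lagrange polynomial equal to one at $h$ and zero at the other points of $\{1,\dots,M\}$. The product $U$ of all the resulting matrices satisfies $U(h)=g_h$. The values of $\Gamma$ then span, and so do its coefficients.

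*Step 2: the data.* Select the following channels:

- $\rho$ *ordinary* sensors among those of players $1,\dots,p$;
- one *preview* sensor of player $N$;
- $\rho$ actuators among those of players $p,\dots,N$, the first belonging to player $p$ and the last to player $N$.

For $0<\epsilon<1$, let $U_\epsilon(\lambda)=U(\lambda/\epsilon)$. On the selected channels, put
$$
G_1=\lambda^{-1}I_\rho,\qquad G_2=U_\epsilon,\qquad G_3=\begin{bmatrix}I_\rho\\ \lambda^{-\kappa}e_1^{\mathsf T}U_\epsilon^{-1}\end{bmatrix},
$$
where the last row of $G_3$ is the preview sensor. All other columns of $G_2$ and rows of $G_3$ are zero.

The pair $(w,v)=(\lambda I,I)$ is a witness of gain one. Indeed, the ordinary rows of $ya^*$ equal $\lambda U_\epsilon$. The preview row equals $\lambda^{1-\kappa}e_1^{\mathsf T}$, which vanishes on the actuators of player $N$.

*Step 3: witnesses of width $r$.* Let $(w,v)$ be a $\delta$-witness of width $r$, with associated $y$ and $a$. Constants in $O(\delta)$ may depend on $\epsilon$, while $C$ and $C'$ depend only on $U$.

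Let $y_{\rm o}$ consist of the ordinary rows of $y$, and $a_{\rm s}$ of the selected rows of $a$. Every selected actuator may use every ordinary sensor, and $U_\epsilon^{-1}$ is a polynomial. So (5) gives
$$
\Omega:=\lambda^{-1}y_{\rm o}a_{\rm s}^*U_\epsilon^{-1}=\sum_{l\ge0}\Omega_l\lambda^l\in\mathcal H_1,\qquad\|\Omega-\lambda^{-1}wv^*\|_1=O(\delta).
$$
In particular, $\langle v,G_1w\rangle=\operatorname{tr}\Omega_0+O(\delta)$, and each $\Omega_l$ has trace norm at most $1+O(\delta)$.

On the circle, $\Omega$ has rank at most $r<\rho$. The function $\det\Omega\in\mathcal H_{1/\rho}$ therefore vanishes identically, and $\Omega_0$ is singular.

Now apply (5) to the preview sensor and the last selected actuator. It shows that $\lambda^{1-\kappa}\operatorname{tr}(\Gamma(\lambda/\epsilon)\Omega)$ is within $O(\delta)$ of $\lambda\mathcal H_1$ in the $\mathcal L_1$ norm. Comparing Fourier coefficients,
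$$
\sum_{t=0}^{l}\epsilon^{-t}\operatorname{tr}(\Gamma_t\Omega_{l-t})=O(\delta),\qquad0\le l<\kappa .
$$
Multiplying by $\epsilon^l$ gives $|\operatorname{tr}(\Gamma_l\Omega_0)|\le C\epsilon+O(\delta)$. Since the $\Gamma_l$ span the traceless matrices,
$$
\bigl\|\Omega_0-\rho^{-1}(\operatorname{tr}\Omega_0)I\bigr\|\le C'\epsilon+O(\delta).
$$
Evaluating on a null vector of $\Omega_0$ yields $|\operatorname{tr}\Omega_0|\le\rho C'\epsilon+O(\delta)$. Lemma 7 now applies with $g_+=1$ and $g_-=\rho C'\epsilon$, and $\epsilon$ may be taken arbitrarily small. ∎

### Proof of Corollary 3

It suffices to show that $\sup_\theta\gamma(\theta)=\beta_1$. Both claims then follow from the proofs above, since $\beta_1\le\gamma_1$, and $r_\star=1$ exactly when $k_1=m_2=1$.

The family in (4) contains the family (2), so its witnesses are also witnesses for (2). Lemmas 5 and 6, applied to (4) as a one-player problem, give $\gamma(\theta)\le\beta_1$.

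Conversely, take a rational witness of width one for (2), and a Blaschke product $b$ with $ba^*\in\lambda\mathcal H_2$. For $i=1,2$, let $\mathcal M_i$ be the closed shift-invariant subspace generated by $b$ and the entries of $y_1,\dots,y_i$. The entries of $a_i$ are orthogonal to $\mathcal M_i$. Also, $\mathcal M_i=\psi_i\mathcal H_2$ with $\psi_i$ rational and unimodular.

Since $\mathcal M_1\subset\mathcal M_2$, the all-pass function $\theta=\psi_1/\psi_2$ is stable. The $(i,j)$ block of $\operatorname{diag}(\theta I,I)\,\mathcal Q\operatorname{diag}(\theta^{-1}I,I)$ is $\psi_i\mathcal Q_{ij}\psi_j^{-1}$, whose entries map $\mathcal M_j$ into $\mathcal M_i$. So the same pair is a witness for (4), and its gain is at most $\gamma(\theta)$. ∎

### Proof of Theorem 4

*The bound.* If $L_0$ is triangular, use it as the observer gain in (2). Then $\mathcal T_3\mathcal T_3^*=I$ [2]. If $K_0$ is triangular, one likewise obtains $\mathcal T_2^*\mathcal T_2=I$, and this case reduces to the first by symmetry.

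Put $\Pi_j=\mathcal T_3^*E^j\mathcal T_3$ for $j<N$, and $\Pi_N=I-\sum_{j<N}\Pi_j$. These are rational orthogonal projections that sum to $I$ and satisfy $\mathcal T_3\Pi_j=E^j\mathcal T_3$. If $(w,v)$ is a rational witness, Lemma 6 applies to each pair $(\Pi_jw,v)$. Hence
$$
|\langle v,\mathcal T_1w\rangle|\le\beta_1\|v\|_2\sum_j\|\Pi_jw\|_2\le\sqrt N\,\beta_1\|v\|_2\|w\|_2 .
$$
Lemma 5 gives $\gamma_{\rm opt}\le\sqrt N\gamma_1$.

*The example.* Let $H$ be a real Hadamard matrix of order $h$, a power of two. The polynomial matrix
$$
\Phi(\lambda):=h^{-1/2}\bigl[H_{\alpha\beta}\lambda^{h\alpha+\beta}\bigr]_{\alpha,\beta=0}^{h-1}
$$
is unitary on the circle. Let $\Theta_j$ act as $\Phi(\lambda^{h^{2j}})$ on the $j$th factor of $(\mathbb C^h)^{\otimes N}$ and as the identity on the other factors.

For $i\ne j$, remove the identity factors from $\Theta_i\Theta_j^*$. The entries of the remaining matrix are distinct powers of $\lambda$ multiplied by $\pm1/h$. Bounding its operator norm by the Frobenius norm and using Bessel's inequality gives
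$$
\Bigl\|\int\psi\,\Theta_i\Theta_j^*\Bigr\|\le\frac1h\qquad\text{for every scalar }\psi\text{ with }\|\psi\|_2\le1.\tag{11}
$$

Let $d$ be the largest degree of the $\Theta_j$, and define
$$
G_1=\lambda^{-1}[\Theta_1^*\ \cdots\ \Theta_N^*],\qquad
G_2=[\lambda^{d}\Theta_1^*\ \cdots\ \lambda^{Nd}\Theta_N^*],\qquad
G_3=\operatorname{diag}(\lambda^{-d}I,\dots,\lambda^{-Nd}I).
$$
With block rows $w_j=\lambda\Theta_j$ and with $v=I$, one has $y_ja_i^*=\lambda^{1+(i-j)d}\Theta_j\Theta_i^*$. This satisfies (5), and the gain is $\sqrt N$.

*Witnesses of width $r$.* Take a $\delta$-witness of width $r$, and set
$$
\tilde y_j:=\lambda^{jd}y_j=w_j+O(\delta),\qquad\tilde a_j:=\lambda^{jd}a_j=\Theta_jv+O(\delta).
$$
Let $\mathcal M_j$ be the closed shift-invariant subspace generated by the rows of $\tilde y_j$. Let $P_j$ project each row of a matrix function onto $\mathcal M_j\ominus\lambda\mathcal M_j$. By (5), the rows of $\lambda\tilde a_j$ are orthogonal to $\lambda\mathcal M_j$, so $\langle\lambda\tilde a_j,\tilde y_j\rangle=\langle\lambda\tilde a_j,P_j\tilde y_j\rangle$. Therefore
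$$
|\langle v,G_1w\rangle|=\Bigl|\sum_j\langle\lambda\Theta_jv,P_jw_j\rangle\Bigr|+O(\delta)\le\Bigl\|\sum_j\Theta_j^*P_j\Theta_j\Bigr\|^{1/2}+O(\delta).
$$

An orthonormal basis of $\mathcal M_j\ominus\lambda\mathcal M_j$ is orthogonal to all its nontrivial shifts. It is therefore pointwise orthonormal almost everywhere, and has at most $r$ elements. In such bases, $P_i\Theta_i\Theta_j^*P_j$ is a block matrix with at most $r\times r$ blocks, each of the form in (11). Its norm is thus at most $r/h$ for $i\ne j$.

The norm of a sum of orthogonal projections equals the norm of the block matrix of their pairwise products. Hence
$$
\Bigl\|\sum_j\Theta_j^*P_j\Theta_j\Bigr\|\le1+\frac{(N-1)r}h .
$$
Lemma 7 applies with $g_+=\sqrt N$ and $g_-=(1+(N-1)r/h)^{1/2}$. It gives a triangular $L_0$ because $G_3$ is block-diagonal. Letting $h\to\infty$ and $\eta\to0$ completes the proof. ∎
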